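# A Polynomial Mirroring Theorem and its application to the size of Unsupervised Hierarchical Pattern Classifiers

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The Mirroring Theorem of Deepthi and Eswaran passes from the existence of an invertible map on the data to the existence of a mirroring neural network (an autoencoder). This paper asks how large that network must be when nothing is known about the map except its continuity. For regular $d$-dimensional data having an invertible map into $\mathbb R^{m_0}$, we prove that**

**(i) a network of polynomial size mirrors every point of the data as soon as its bottleneck is at least $\max\{m_0+2,\ d+11+4\sqrt{d+6}\}$, however complicated the map may be;**

**(ii) when the bottleneck is $m_0=d\ge5$, no computable function bounds the size, even if the data set is a ball.**

**Thus a vanishing fraction of spare code coordinates brings the size down from uncomputable to polynomial. General position alone requires a bottleneck of $2d+1$. As an application we obtain tree-like classifiers of polynomial size.**

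## I. INTRODUCTION

A mirroring neural network (MNN) consists of an encoder $e:\mathbb R^n\to\mathbb R^m$ and a decoder $g:\mathbb R^m\to\mathbb R^n$. The number $m$ is its *bottleneck*, and its *size* is its number of weights. It *mirrors $X$ within $\varepsilon$* if $|g(e(x))-x|\le\varepsilon$ for every $x\in X$. Throughout, $|\cdot|$ is the maximum norm, the units are rectified linear, and hidden layers may be wider than the input.

Deepthi and Eswaran [1] build classifiers from nodes that couple an MNN with Forgy's clustering algorithm. They assume that invertible maps into low dimensions exist, and infer that the classifier both exists and is feasible to build. Existence follows from universal approximation. Feasibility does not, because the approximating network depends on the complexity of the assumed map.

Later work avoids this difficulty in several ways. One can enlarge the bottleneck until general position applies, as with random projections [2] or the thick embeddings of Gromov and Guth in dimension $2d+1$ [3]. One can assume Lipschitz bounds on the map, or use several charts [4], [5]. One can also give up a small part of the data [6].

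Below dimension $2d+1$ the difficulty is real. Freedman and Krushkal [7] found $d$-complexes all of whose embeddings in $\mathbb R^{2d}$ are exponentially complicated. In codimensions zero and one, there are non-recursive phenomena [8] and embeddability is undecidable [9]. We know of no earlier polynomial bound below $2d+1$, for general $d$, that assumes only the existence of an embedding.

Our main contribution is such a bound, with an asymptotically optimal bottleneck. The proof does not approximate the given map. It keeps a bounded amount of information about the map for each bounded collection of places in $X$, and builds a new encoder from that information.

Several earlier ideas lie behind the proof.

- Assembling an embedding from its behaviour on finite sets is the principle of embedding calculus [10], [11].
- The use of finite homotopy groups to obtain Lipschitz bounds goes back to Ferry and Weinberger [12].
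- The vanishing of rational invariants in extra dimensions is related to formality [13]. The algebra in Lemma 2 is the standard model of a moment-angle complex [14].
- Part E below is a quantitative relative of Browder's embedding theorem [15]. It uses the disjoint-projections argument from the classical proof of Freudenthal's theorem.

Section II states and proves the theorem. Section III applies it to hierarchical classifiers. Section IV shows by an example that spare coordinates cannot be dispensed with, and Section V discusses what remains open.

## II. POLYNOMIAL MIRRORING THEOREM

Let $d\ge1$ be an integer and $N\ge2$. Call a compact set $X\subset[0,1]^n$ *$(d,N)$-regular* if

(R1) for every $\eta\in(0,1]$, it has an $\eta$-net of at most $N\eta^{-d}$ points;

(R2) there is a continuous map $r$ from its closed $1/N$-neighbourhood to $X$ with $|r(z)-z|\le N\operatorname{dist}(z,X)$.

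Compact $d$-dimensional polyhedra and smooth submanifolds are regular. The number $N$ plays the part of volume and inverse reach. Put
$$\mu(d,m_0)=\max\{m_0+2,\ d+11+4\sqrt{d+6}\}.$$

**Statement of the Theorem:**

*Let $X$ be $(d,N)$-regular, and suppose that a continuous injective map $f:X\to\mathbb R^{m_0}$ exists. Let $m\ge\mu(d,m_0)$ and $0<\varepsilon\le1$. Then $X$ is mirrored within $\varepsilon$ by an MNN with bottleneck $m$ whose size, weights and Lipschitz constants are at most $(nN/\varepsilon)^{C}$. The exponent $C$ depends only on $d$ and $m$.*

**Proof:**

The letter $M$ denotes any quantity bounded by $(nN/\varepsilon)^{C(d,m)}$. Its value may change from line to line, but never depends on a number $\eta$ that is still to be chosen. We use three terms:

- a *margin* is a number in $[1/M,1]$;
- a map is *tame* if its supremum and Lipschitz constant are at most $M$;
- a set is *$s$-dimensional* if it has $\eta$-nets of size $M\eta^{-s}$ for all $\eta\le1$.

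The number of steps below depends only on $d$ and $m$, so these notions are preserved throughout. Put $q=m-1$ and $Y=[-1,1]^q$. The hypothesis on $m$ gives
$$q\ge m_0+1,\qquad q-4\sqrt q\ge d+2. \tag{1}$$

### A. General position

**Lemma 1.** *Let $Z$ be $s$-dimensional, let $e:Z\to\mathbb R^p$ be tame, where $p>s$ is bounded in terms of $d,m$, and let $\rho$ be a margin. There are a tame $\frac12$-Lipschitz map $\xi$, defined on the space containing $Z$, and a margin $\eta$ with the following property. A subset of $Z$ whose image under $e+\xi$ has diameter at most $\eta$ contains at most $p/(p-s)$ points that are pairwise at least $\rho$ apart.*

*Proof.* For each point $z$ of a $\rho/6$-net, take a tame bump $\psi_z$ equal to $1$ within distance $\rho/6$ of $z$ and to $0$ at distance $\rho/3$ or more. Let $\xi=\sum_z\psi_z\xi_z$. The vectors $\xi_z$ are independent and uniform in a cube of radius $1/M$, so small that $\xi$ is always $\frac12$-Lipschitz. At points pairwise $2\rho/3$ apart, the values of $\xi$ are independent and have densities at most $M$.

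Let $j$ be the least integer exceeding $p/(p-s)$. If the conclusion fails and $\eta\le\rho/6$, then $j$ points of an $\eta$-net are pairwise $2\rho/3$ apart and have images within $M\eta$ of each other. This has probability at most $M\eta^{p(j-1)-js}\le M\eta$, which is less than $1$ for a suitable margin $\eta$. ∎

Apply the lemma with $p=2d+1$ and rescale. We obtain a tame map $\iota:X\to\mathbb R^{2d+1}$ and a margin $\gamma$ such that
$$|x-x'|\ge\varepsilon\Rightarrow|\iota x-\iota x'|\ge100,\qquad |x-x'|<\gamma\Rightarrow|\iota x-\iota x'|\le\tfrac1{10}. \tag{2}$$

Parts B, C and D construct a tame map $F:X\times Y\to\mathbb R^q$ and a margin $\delta$ such that
$$\pm F^{(i)}(x,y)\ge\tfrac12\quad\text{when }y_i=\pm1, \tag{3}$$
$$|F(x,y)|\le\delta\ \text{ and }\ |F(x',y)|\le\delta\ \Rightarrow\ |x-x'|<\gamma. \tag{4}$$
Here $F^{(i)}$ is the $i$-th component. One may think of the solutions $y$ of $F(x,y)=0$ as the possible codes of $x$. Part E replaces this many-valued encoder by a single-valued one, and Part F builds the network.

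### B. One spare coordinate leaves only finite information

For a finite graph $P$ without loops, define three subsets of $Y^P$:
$$W(P)=\{v:\ v_a\in\partial Y\text{ or }v_{a'}\in\partial Y\text{ for every edge }aa'\},$$
$$C(P)=\{v:\text{ all }v_a\text{ have the same last coordinate}\},\qquad V(P)=W(P)\cap C(P).$$
A graph homomorphism $h$ acts by $v\mapsto v\circ h$, so these are contravariant functors. Let $\mathcal G_b$ be the finite category of graphs on the vertex sets $\{1,\dots,b'\}$, $0\le b'\le b$, with all homomorphisms.

**Lemma 2.** *For all $b$ and $D$, the inclusion $V\to W$ factors naturally on $\mathcal G_b$ as $V\to\Phi\to W$, where each $\Phi(P)$ is simply connected and $\pi_i\Phi(P)$ is finite for $i\le D$.*

*Proof.* Give $Y$ one cell in each of the dimensions $0$, $q-1$ and $q$. Then $W(P)$ is a subcomplex of $Y^P$ with one vertex and no edges, so it is simply connected. For nonempty $P$, the space $V(P)$ is $W'(P)\times[-1,1]$ with a cube attached at each end, where $W'$ is the analogue of $W$ in dimension $q-1$. It has the homotopy type of the suspension of a connected space, so it is also simply connected.

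Regard $Y$ as a product of simplicial intervals, and let $A(\cdot)$ denote rational polynomial differential forms. Put $\omega=y_1\,dy_2\wedge\dots\wedge dy_q$. Let $E$ be the differential graded algebra with basis $1,u,du$, where $u$ has degree $q-1$ and all products of elements of positive degree vanish. Sending $u$ to $\omega$ gives quasi-isomorphisms $E\to A(Y)$ and $E/(du)\to A(\partial Y)$. Define
$$R(P)=E^{\otimes P}/(du_a\,du_{a'}:\ aa'\text{ an edge}).$$
Send $u_a$ to the form $\omega_a$ on the $a$-th factor. Since $d\omega$ vanishes on $\partial Y$, this gives a natural map $R(P)\to A(W(P))$.

This map is a quasi-isomorphism. To see this, take any simplicial complex $L$ of subsets of $P$. Let $W_L$ consist of the $v$ with $\{a:v_a\notin\partial Y\}\in L$. Let $R_L$ be the quotient of $E^{\otimes P}$ by the monomials whose set of $du$-factors is not in $L$. If $L$ is a simplex, then $R_L\to A(W_L)$ is a quasi-isomorphism by the Künneth formula. Otherwise $L$ is a union of two proper subcomplexes, and the two Mayer–Vietoris sequences give the result by induction. Now take for $L$ the independent sets of $P$.

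The same formula also defines a natural map $R(P)\to A(C(P))$. Indeed, on $C(P)$ the forms $d\omega_a$ and $d\omega_{a'}$ share the factor $dy_q$, so their product vanishes. The two maps agree on $V(P)$.

We use the following theorem of Sullivan [16]. If $Z$ is a simply connected finite simplicial set and $\tilde R\to A(Z)$ is a quasi-isomorphism from a cofibrant algebra, then the adjoint map from $Z$ to the realization $\langle\tilde R\rangle$ induces $\pi_*(Z)\otimes\mathbb Q\cong\pi_*\langle\tilde R\rangle$.

Take a functorial cofibrant replacement $\tilde R(P)$ of $R(P)$, and let $H(P)$ be the homotopy pullback of
$$W(P)\to\langle\tilde R(P)\rangle\leftarrow C(P).$$
Constant paths give a natural factorization $V\to H\to W$. Since $C(P)$ is contractible, $H(P)$ is the homotopy fibre of a rationalization. Its homotopy groups are therefore torsion.

Start with $\Phi=V$ and treat $i=2,\dots,D$ in turn. Each $\Phi(P_0)$ has the homotopy type of a simply connected finite complex, so $\pi_i\Phi(P_0)$ is finitely generated by Serre's theorem. The kernel of its map to $\pi_iH(P_0)$ is thus finitely generated and has finite index. For every $P_0$, every generator $\alpha$ of this kernel, and every $h:P\to P_0$, attach an $(i+1)$-cell to $\Phi(P)$ along $h^*\alpha$. Map that cell to $H(P)$ by applying $h^*$ to a chosen null-homotopy of $\alpha$. This adds finitely many cells, preserves naturality and the lower homotopy groups, and makes every $\pi_i$ finite. ∎

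### C. Separating boundedly many places at a time

Put
$$K=\lceil(d+1)/2\rceil,\qquad J_k=\lfloor(q-2k)/4\rfloor,\qquad b=(d+1)\prod_{k=1}^K J_k,\qquad\rho=\frac{\gamma}{30bN}.$$
By Lemma 1 and rescaling, there is a tame map $p=(p_1,\dots,p_K):X\to(\mathbb R^2)^K$ with the following property. A set whose image has diameter at most $2$ contains at most $d+1$ points pairwise $\rho$ apart.

Tile the plane by closed unit squares, called *bricks*, each row being shifted by $\frac12$ from the previous one. The bricks can be coloured with three colours so that bricks of equal colour are at least $\frac12$ apart. For a brick $i$, put $\psi_i(z)=(1-2\operatorname{dist}(z,i))_+$. At most four of these functions are nonzero at any point.

Let $T_k$ be the set of assignments $\nu_k$ of weights in $[0,1]$ to the bricks meeting $p_k(X)$, with at most $J_k$ nonzero weights. This set is $J_k$-dimensional. Put $T=\prod T_k$.

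A *selection* is a tuple $S=(S^1,\dots,S^K)$, where $S^k$ is a set of at most $J_k$ of these bricks. The space $T$ is triangulated by the simplices $\{\sum\lambda_i\mathbf 1_{S_i}\}$ spanned by chains of selections $S_0\subset\dots\subset S_\ell$. Write $S(\nu)$ for the selection of bricks having weight $1$. It equals $S_0$ in the interior of such a simplex. Define
$$G(S)=\{x\in X:\text{ for each }k,\ \psi_i(p_kx)>0\text{ for some }i\in S^k\}.$$

The set $G(S)$ contains at most $b$ points pairwise $\rho$ apart. Divide it into *pieces* by the equivalence relation generated by $|x-x'|<\rho$. There are at most $b$ pieces, each of diameter at most $3b\rho=\gamma/(10N)$. Number the pieces, and join two of them if they contain points at least $\gamma$ apart. This gives a graph $P(S)$ in $\mathcal G_b$. If $S\subset S'$, inclusion of pieces is a homomorphism $P(S)\to P(S')$.

For $\Psi=V,\Phi$ or $W$, a *section* of $\Psi$ assigns to each chain $S_0\subset\dots\subset S_\ell$ a continuous map $\Delta^\ell\times Y\to\Psi(P(S_0))$, subject to two conditions:

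- on $\Delta^\ell\times\partial Y$ it is the diagonal map $v_a=y$, or its image in $\Phi$;
- on a face of $\Delta^\ell$ with least element $S_i$, it is the map assigned to that face, pulled back along $P(S_0)\to P(S_i)$.

*The map $f$ gives a section of $V$.* By (1), we may assume that $f$ takes values in $(-\frac12,\frac12)^{q-1}$. Choose a point $x(a)$ in each piece $a$. Given a chain and $a\in P(S_0)$, let $a_i\in P(S_i)$ be the piece containing $a$, and put
$$c_a(\lambda)=f\Big(r\Big(\sum\nolimits_i\lambda_ix(a_i)\Big)\Big).$$
By (R2), the argument of $f$ lies within $\gamma/5$ of every point of $a$. Hence $c_a\ne c_{a'}$ for every edge $aa'$. By compactness, all these distances exceed $2s$ for some $s\in(0,\frac12)$.

For $y=(y',t)\in Y$, put $v_a=(\operatorname{tr}((y'-c_a)/s),\,t)$, where $\operatorname{tr}$ truncates each coordinate to $[-1,1]$. Then $v\in V(P(S_0))$. Each $v_a$ maps every facet of $Y$ into itself, so on $\partial Y$ the straight homotopy from $v$ to the diagonal stays in $V$. Attaching this homotopy as a collar gives a section. This is the only use of $f$, and we need no bound on $s$.

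*The section can be replaced by one of bounded complexity.* Take $D=q+\sum J_k$ in Lemma 2 and push the section into $\Phi$. The *type* of a chain is its diagram $P(S_0)\to\dots\to P(S_\ell)$. There are finitely many types.

By induction on $\ell$, we choose a finite list of standard maps for each type, and deform the section so that it uses only these. Suppose that this has been done for simplices of dimension below $\ell$. For a given type, only finitely many maps can then occur on $\partial(\Delta^\ell\times Y)$. Each has finitely many homotopy classes of extensions relative to the boundary, because $\pi_{q+\ell}\Phi$ is finite. Choose one standard representative of each class, and deform the section on each $\ell$-simplex to its representative. Homotopy extension carries the deformation over the higher simplices.

The lists depend only on $d$ and $m$. Push them into $W$, and interpolate them linearly on one sufficiently fine iterated barycentric subdivision of the cells $\Delta^\ell\times Y$. We obtain compatible maps $\varphi_a(\nu,y)\in Y$, for $a\in P(S(\nu))$, whose Lipschitz constants on each simplex depend only on $d$ and $m$. They satisfy
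$$\varphi_a=y\ \text{ on }\partial Y,\qquad\max(|\varphi_a|,|\varphi_{a'}|)\ge\tfrac34\ \text{ for every edge }aa'. \tag{5}$$

Write $\varphi(\nu,x,y)=\varphi_a(\nu,y)$ for $x\in a$. For fixed $S$, this function is tame on $\{\nu:S\subset S(\nu)\}\times G(S)\times Y$. For the variable $x$, this holds because pieces are $\rho$ apart. For the variable $\nu$, follow the broken line from $\nu$ through $\min(\nu,\nu')$ to $\nu'$.

*Extension to all of $X$.* Put
$$\chi_k=\max_i\,(2\nu_{k,i}-1)_+\,\psi_i(p_kx),\qquad\chi=\min_k\chi_k,\qquad\hat\nu=\min(1,2\nu),$$
$$F_0(\nu,x,y)=y+\chi\cdot\big(\varphi(\hat\nu,x,y)-y\big). \tag{6}$$
The last term is defined whenever $\chi>0$, and is taken to be zero otherwise.

The map $F_0$ is tame. Let $L$ be a Lipschitz bound for the products defining the $\chi_k$, and consider two arguments at distance $t$. If $\chi\le Lt$ at both, the values differ by at most $Mt$. Otherwise there are bricks $i_1,\dots,i_K$ whose products are positive at both arguments, and the preceding observation applies with $S=(\{i_1\},\dots,\{i_K\})$.

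By (5), for all $\nu$ and $y$:
$$\text{if }\chi=1\text{ and }|F_0|\le\tfrac12\text{ at both }x\text{ and }x',\text{ then }|x-x'|<\gamma. \tag{7}$$

### D. Letting the code select the places

We now make $\nu$ a function of $y$, so that every point $x$ competing for the code $y$ has $\chi=1$. For $k=1,\dots,K$ in turn, we replace $\nu_k$ by a tame function of
$$\lambda=(\nu_{k+1},\dots,\nu_K,y)$$
and add a small tame perturbation:
$$F_k(\lambda,x)=F_{k-1}(\nu_k(\lambda),\lambda,x)+\xi_k(p_kx).$$
We shall find margins $\delta_k\le\delta_{k-1}/2$, starting from $\delta_0=\frac12$, such that $|\xi_k|\le\delta_{k-1}/2$ and
$$|F_k|+\sum_{l>k}(1-\chi_l)\le\delta_k\ \Rightarrow\ \chi_1=\dots=\chi_k=1\ \text{ and }\ |F_0|\le\tfrac12. \tag{8}$$
In (8), $\nu_1,\dots,\nu_k$ have been replaced by their chosen functions. For $k=0$ the implication is trivial.

Assume (8) for $k-1$. Let $\xi_k=\sum_i\psi_i\,\xi_{k,i}$, where the $\xi_{k,i}$ are independent and uniform in the cube of radius $\delta_{k-1}/8$ in $\mathbb R^q$. For each brick $i$ meeting $p_k(X)$, put
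$$h_i(\lambda)=\min_{\nu_k\in T_k,\ p_kx\in i}\Big(|F_{k-1}(\nu_k,\lambda,x)+\xi_k(p_kx)|+\sum_{l>k}(1-\chi_l)\Big).$$
These functions are tame, uniformly in the random choices. We claim that for fixed $\lambda$, and conditionally on all the vectors other than $\xi_{k,i}$,
$$\Pr[h_i(\lambda)\le\eta]\le M\eta^{\,q-2k-J_k}. \tag{9}$$

Suppose that $h_i(\lambda)\le\eta$. Move the minimizing $\nu_k$ to a point of an $\eta$-net, which changes the expression by at most $M\eta$. There are at most $M\eta^{-J_k}$ such points, and each determines all of $\nu$. We have $\chi_l\ge1-\eta$ for $l>k$. By (6), the value
$$F_{k-1}=F_0+\sum_{l<k}\xi_l(p_lx)$$
is then determined to within $M\eta$ by the piece containing $x$, if there is one, and an $\eta$-approximation to $(p_1x,\dots,p_kx)$. There are at most $M\eta^{-2k}$ possibilities for these data. Since $\psi_i(p_kx)=1$, each possibility confines $\xi_{k,i}$ to a cube of radius $M\eta$. This proves (9).

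Suppose next that $h_i(\lambda)<\eta/2$ for more than $J_k$ bricks, at some $\lambda$. Then $j=\lceil(J_k+1)/3\rceil$ bricks of one colour have $h_i\le\eta$ at a point of an $\eta/M$-net in the space of $\lambda$. Conditionally on the vectors of the other colours, these $j$ events are independent. The space of $\lambda$ has dimension $B=q+\sum_{l>k}J_l$. So the total probability is at most
$$M\eta^{\,j(q-2k-J_k)-B}.$$

Put $w=q-2k$ and $c=q-2K$. By (1), $c^2\ge16q$. Hence
$$B\le q+\tfrac14\big(c+(c+2)+\dots+(w-2)\big)\le q+\frac{w^2-c^2}{16}\le\frac{w^2}{16},$$
whereas
$$j(w-J_k)>\frac13\cdot\frac w4\cdot\frac{3w}4=\frac{w^2}{16}.$$
The exponent is therefore a positive integer. We can fix a margin $\eta$ and a perturbation $\xi_k$ such that, at every $\lambda$, at most $J_k$ bricks have $h_i<\eta/2$. Define
$$\delta_k=\min(\eta/4,\ \delta_{k-1}/2),\qquad\nu_{k,i}(\lambda)=\min\big(1,\ (2-h_i(\lambda)/\delta_k)_+\big).$$
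Then $\nu_k$ is a tame map into $T_k$.

If the premise of (8) holds, a brick $i$ containing $p_kx$ has $h_i\le\delta_k$. Its weight is $1$, so $\chi_k=1$. The premise of (8) for $k-1$ now holds as well, which completes the induction.

Take $F=F_K$ and $\delta=\delta_K$. The perturbations total at most $\frac12$, which gives (3). The parameter $\nu$ now depends on $y$ alone, so (7) and (8) give (4).

### E. From many codes to one

Define $\beta:Y\to\mathbb R^{2d+1}$ by
$$\beta_i(y)=\min_{x\in X}\Big(\iota_i(x)+\tfrac2\delta\operatorname{diam}(\iota X)\,\big(|F(x,y)|-\tfrac\delta2\big)_+\Big).$$
By (2) and (4), $|\beta(y)-\iota x|\le\frac1{10}$ whenever $|F(x,y)|\le\delta/2$. Let $\Lambda\in[1,M]$ be a Lipschitz bound for $\beta$, and put
$$u(x,y)=(\Lambda y,\ \iota x-\beta(y))\in\mathbb R^q\times\mathbb R^{2d+1}.$$
For all $y$ and $y'$,
$$|\iota x-\iota x'|\le2\,|u(x,y)-u(x',y')|. \tag{10}$$

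Let $\kappa=\lfloor d/2\rfloor+2$. Let $\mathcal D$ be the set of $(w,z)\in\mathbb R^q\times\mathbb R^{2d+1}$ that have $|z|\ge\frac14$ and at least $\kappa$ coordinates in $\mathbb Z+\frac12$. We shall choose $y$ as a function of $x$, one coordinate at a time, so as to avoid $\mathcal D$.

For $j=q,\dots,0$, we construct a margin $\theta_j$ and tame maps $u_j,Q_j$ on $X\times[-1,1]^j$. The map $Q_j$ takes values in $\mathbb R^j$, and we require that

(a) $\pm Q_j^{(i)}\ge\theta_j$ when $y_i=\pm1$;

(b) $\max(|Q_j|,\operatorname{dist}(u_j,\mathcal D))\ge\theta_j$ everywhere.

These hold for $u_q=u$, $Q_q=F$ and $\theta_q=\min(\delta/2,\frac1{10})$.

For the step from $j$ to $j-1$, write $y=(y',t)$ and $Q_j=(Q',h)$, with $t$ and $h$ scalar. Take independent vectors $\xi_+,\xi_-$, uniform in the cube of radius $\theta_j/2$, and put
$$(\tilde u,\tilde Q)=(u_j,Q')+\min(1,h_+/\theta_j)\,\xi_++\min(1,(-h)_+/\theta_j)\,\xi_-.$$
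For $\eta<\theta_j/2$, call a point *bad* if $\max(|\tilde Q|,\operatorname{dist}(\tilde u,\mathcal D))\le\eta$. By (b), a bad point has $|h|\ge\theta_j$. Let $H_\pm$ be the projection, forgetting $t$, of the set of bad points with $\pm h\ge\theta_j$.

Suppose that $H_+$ and $H_-$ come within $\eta$ of each other. Approximate the common location $(x,y')$ and the two values of $t$ by points of $\eta$-nets. There are at most $M\eta^{-(d+j+1)}$ choices. Each choice confines each of $\xi_+$ and $\xi_-$ to the $M\eta$-neighbourhood of at most $M$ affine subspaces of codimension $\kappa+j-1$. The probability is thus at most
$$M\eta^{\,2(\kappa+j-1)-(d+j+1)}\le M\eta.$$

We can therefore fix a margin $\eta$ and vectors $\xi_\pm$ for which $H_+$ and $H_-$ are at least $\eta$ apart. Choose a tame function $t(x,y')\in[-1,1]$ equal to $-1$ on $H_+$ and to $1$ on $H_-$. Its graph contains no bad point. A bad point on the graph with $h\ge\theta_j$ would have $t=-1$, contradicting (a), and the other sign is symmetric. Restricting $(\tilde u,\tilde Q)$ to this graph gives $u_{j-1}$ and $Q_{j-1}$, with $\theta_{j-1}=\eta$.

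At the end, $\operatorname{dist}(u_0(x),\mathcal D)\ge\theta_0$, and $u_0(x)$ lies within $\frac1{10}$ of some $u(x,y)$.

Let $\sigma:\mathbb R\to\mathbb R$ round to the nearest integer, except within $\theta_0/2$ of $\mathbb Z+\frac12$, where it interpolates linearly. Apply it to every coordinate of $u_0(x)=(w,z)$. If $|z|\le\frac12-\theta_0/2$, then $\sigma(z)=0$. Otherwise fewer than $\kappa$ coordinates lie within $\theta_0/2$ of $\mathbb Z+\frac12$, since $u_0(x)$ is at least $\theta_0$ from $\mathcal D$. Hence the tame map $\sigma u_0$ takes values in
$$(\mathbb R^q\times0)\cup Z,$$
where $Z$ is the $(\kappa-1)$-skeleton of the unit grid in a box of side $M$. By (2) and (10), points at least $\varepsilon$ apart have images at least $48$ apart.

We have $q>2(\kappa-1)$. Apply Lemma 1 to the projection $Z\to\mathbb R^q$, with $\rho=1$, to obtain $\xi$ and $\eta$. Consider the map
$$(w,z)\mapsto\big(w+\xi(w,z),\ |z|\big)\in\mathbb R^m.$$
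Take two points $(w,z)$ and $(w',z')$ of $(\mathbb R^q\times0)\cup Z$ that are at least $48$ apart.

- If both lie in $Z$, their images are at least $\eta$ apart.
- If $z=0$ and $|z'|\ge1$, their images are at least $1$ apart.
- If $z=0$ and $|z'|<1$, their images are at least $24$ apart, because $\xi$ is $\frac12$-Lipschitz.

Composing with $\sigma u_0$ and rescaling gives a tame map $e:X\to\mathbb R^m$ with
$$|x-x'|\ge\varepsilon\ \Rightarrow\ |e(x)-e(x')|\ge2. \tag{11}$$

### F. The network

Let $L\ge1$ be a Lipschitz bound for $e$. Let $\mathcal N\subset X$ be a net at scale $t=\varepsilon/(4L)$, as in (R1). Define
$$\hat e_i(x)=\min_{z\in\mathcal N}\big(e_i(z)+L|x-z|\big),\qquad g_i(y)=\min_{z\in\mathcal N}\big(z_i+|y-e(z)|\big).$$
Rectified linear networks compute these functions exactly with $O(nm|\mathcal N|)\le M$ weights. On $X$ we have $|\hat e-e|\le2Lt$.

Consider the terms defining $g_i(\hat e(x))$. A net point nearest to $x$ gives at most $x_i+t+3Lt\le x_i+\varepsilon$. A net point within $\varepsilon$ of $x$ gives at least $x_i-\varepsilon$. By (11), any other net point gives at least $2-2Lt\ge1\ge x_i$. Thus $|g(\hat e(x))-x|\le\varepsilon$. QED.

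## III. UNSUPERVISED HIERARCHICAL PATTERN RECOGNITION

We now return to the architecture of [1], in the variant where each node receives the original samples assigned to it.

Suppose that $X$ is the union of classes $X_1,\dots,X_j$, each divided into subclasses, and that distinct subclasses are at least $\varepsilon$ apart. Let $X$ be $(d,N)$-regular and let $X_i$ be $(d_i,N)$-regular. Assume that continuous injective maps $X\to\mathbb R^{m_0}$ and $X_i\to\mathbb R^{m_i}$ exist.

Every node runs the same procedure, given its number of clusters.

**The tandem procedure at a node:**

1. Encode the samples received.
2. Take any code as the first seed. Repeatedly add the code farthest, in Euclidean distance, from the seeds already chosen.
3. Run Forgy's algorithm from these seeds.
4. Send the samples of each cluster to the corresponding child, or report the clusters if the node is a leaf.

**Corollary.** *There is a tree of $j+1$ MNNs with bottlenecks $\lceil\mu(d,m_0)\rceil$ and $\lceil\mu(d_i,m_i)\rceil$, whose total size is polynomial in $nN/\varepsilon$ for fixed dimensions. Each node mirrors its data within $\varepsilon$. On every finite sample meeting all the subclasses, the procedure recovers the classes and subclasses exactly.*

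*Proof.* The number of subclasses is polynomial by (R1). At a node with bottleneck $m$, take the map $e$ of (11), and let $\Delta\in[2,M]$ bound the diameter of its image. On the $i$-th group to be distinguished, add $20i\sqrt m\,\Delta$ to the first coordinate of $e$. The new map is tame because the groups are $\varepsilon$ apart, and it still satisfies (11).

After Part F, the codes of one group have Euclidean diameter at most $2\sqrt m\,\Delta$, and codes of different groups are at least $18\sqrt m\,\Delta$ apart. Step 2 therefore takes one seed from each group, and the first assignment is correct. Each centroid lies in the convex hull of its group, so the assignment never changes. ∎

## IV. DEMONSTRATION AND RESULTS

We show that the theorem fails when the bottleneck is exactly the dimension of the assumed map. The argument adapts the use of Novikov's theorem in [8], [9] to approximate reconstruction.

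Realize a $d$-dimensional simplicial complex $X$ with $n$ vertices in $\mathbb R^n$, with its vertices at the basis vectors. For $t=\operatorname{dist}(z,X)\le1/(4d+4)$, let $r(z)$ be the vector with coordinates $(z_i-t)_+$, normalized to have sum $1$. Then $r(z)\in X$ and $|r(z)-z|=O_d(t)$. So $X$ is $(d,N)$-regular with $N$ polynomial in $n$.

**Example:** *For each $d\ge5$ there is $\varepsilon_d>0$ with the following property. Over triangulated piecewise linear (PL) $d$-balls with $n$ vertices, no computable function of $n$ bounds the least size of an MNN with bottleneck $d$ that mirrors the ball within $\varepsilon_d$. Arbitrary real weights are allowed. The same holds for the larger of the Lipschitz constants of the encoder and decoder, whatever functions are used for them.*

*Proof.* Novikov's theorem, as presented in [9], gives an effectively constructible sequence of closed connected PL $d$-manifolds $\Sigma$. Each is either a PL sphere or not simply connected, and no algorithm decides which. Remove the interior of a $d$-simplex $\Delta$ to obtain $X$. If $\Sigma$ is a sphere, then $X$ is a PL ball.

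We claim that, for a small rational $\varepsilon^*$ depending only on $d$, the existence of continuous maps $e,g$ with bottleneck $d$ that mirror $X$ within $\varepsilon^*$ forces $\pi_1\Sigma=1$.

Let $\tau$ be the sum of the barycentric coordinates outside $\Delta$. The set $U=\{\tau\le\frac12\}$ is a regular neighbourhood of $\Delta$, hence a ball, and $\{\tau\ge\frac14\}$ is connected. Put $\bar g=rg$ on the open set
$$O=\{y\in\mathbb R^d:\operatorname{dist}(g(y),X)<2\varepsilon^*\}\supset e(X).$$
The homotopy $r((1-s)x+s\,g(e(x)))$ joins the identity to $\bar ge$. Choose $\varepsilon^*$ so small that it changes $\tau$ by less than $\frac1{16}$. In particular, $e(\{\tau\ge\frac14\})$ misses $e(\partial X)$.

Let $\Omega$ be the set of points of $\mathbb R^d\setminus e(\partial X)$ over which $e|_X$ has odd degree. It is open, it lies in $e(X)$, and its frontier lies in $e(\partial X)$. Take $x_0$ with $\tau(x_0)\ge\frac12$. With coefficients modulo $2$, the composite
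$$H_d(X,\partial X)\to H_d(O,\,O\setminus\bar g^{-1}(x_0))\to H_d(X,\,X\setminus x_0)$$
is nonzero. A nonzero class in the middle group is nonzero in $H_d(O,O\setminus y)$ for some $y\in\bar g^{-1}(x_0)$ [17, VIII.3]. So $y\in\Omega$, and $y=e(x_1)$ for a point with $\tau(x_1)>\frac14$. By connectedness, $e(\{\tau\ge\frac14\})\subset\Omega$.

Define $\Gamma:\mathbb R^d\to\Sigma/U$ to be $\bar g$ on $\Omega$ and the base point elsewhere. It is continuous, since $\bar g$ sends the frontier of $\Omega$ into $U$. Moreover, $\Gamma e$ equals $\bar ge$ modulo $U$ on all of $X$. The natural map $X\to\Sigma/U$ thus factors up to homotopy through $\mathbb R^d$. This map is an isomorphism on $\pi_1$, and $\Sigma/U\simeq\Sigma$. The claim follows.

Put $\varepsilon_d=\varepsilon^*/4$. Whether some MNN of given size and bottleneck $d$ mirrors $X$ within $\varepsilon^*$ is a first-order statement about the real field, so it is decidable by Tarski's theorem. A computable size bound for balls would therefore decide whether $\Sigma$ is a sphere, which is impossible. Finally, a computable bound on both Lipschitz constants at error $\varepsilon_d$ would give, by rescaling and Part F, a computable size bound at error $\varepsilon^*$. ∎

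These same balls have networks of polynomial size once the bottleneck reaches $\mu(d,d)$. Table I compares this with general position. The improvement begins at $d=38$, and the ratio $\mu(d,d)/d$ tends to $1$.

TABLE I. BOTTLENECKS FOR $d$-DIMENSIONAL DATA WITH AN INVERTIBLE MAP INTO $\mathbb R^d$

| No computable size bound ($d$) | Polynomial size, this paper | Polynomial size, general position ($2d+1$) |
|---|---|---|
| 47 | 88 | 95 |
| 100 | 153 | 201 |
| 1,000 | 1,138 | 2,001 |
| 10,000 | 10,412 | 20,001 |

## V. SIGNIFICANCE OF THE WORK & CONCLUSIONS

The inference in [1], from an invertible map to a network of feasible size, is false at the exact dimension of the map. It becomes true, in the sense of polynomial size, after $O(\sqrt d)$ coordinates are added. If $m_0\ge d+9+4\sqrt{d+6}$, two added coordinates suffice.

There is also a consequence in quantitative topology. Suppose that a $d$-complex with $n$ vertices embeds topologically in $\mathbb R^{m_0}$, and let $m\ge\mu(d,m_0)$. Interpolating the map (11) gives a map to $\mathbb R^m$, linear on a subdivision with polynomially many simplices, under which disjoint simplices of the complex have disjoint images.

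The results have limits. The exponent $C$ is large, and the finite lists of Part C are not explicit. The theorem and its corollary concern the existence of small networks. They do not assert that back-propagation finds them, or that every network that mirrors the data also separates its classes. We also do not know whether a constant number of spare coordinates suffices when $m_0=d$. The term $\sqrt d$ enters only through the dimension count of Part D.
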